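# The Minkowski Problem for the Hypervolume Indicator Gradient Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypervolume indicator measures the region dominated by $\mu$ points in an $m$-dimensional objective space. Its $\mu m$ partial derivatives are the sizes of the faces of this region. We ask which vectors occur as its gradient, and how many labelled point sets share one gradient. This is Minkowski's problem of prescribed face sizes, posed for a non-convex polyhedron of unknown combinatorial type.

We show that for all $m\ge2$ and $\mu\ge1$ every vector of $\mu m$ positive numbers is the gradient at some set of mutually non-dominated points. We also study weak solutions, in which overlapping coplanar faces share their common part. A weak solution of least hypervolume is always a true solution, and for almost all data it is unique. For almost all data the number of weak solutions is finite and at least $\mu!$, and this bound is sharp in every dimension. With two objectives there are always exactly $\mu!$ true solutions. With three or more, there is an open set of gradients that determine their point set uniquely.

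**Keywords:** Set Oriented Optimization, Hypervolume Indicator, Gradient Field, Minkowski Problem, Configuration Space.

## 1 Introduction

Set-oriented methods for multi-objective optimization treat an approximation to the Pareto front as one long vector and improve it with respect to a scalar indicator. For the hypervolume indicator, Emmerich and Deutz [1] identified the gradient in objective space: each of the $\mu$ points owns one face of the dominated region per objective, and the partial derivatives are the sizes of these faces. The same numbers are the multipliers that balance the objective function gradients at a zero of the gradient field in decision space [1, Theorem 7].

The face sizes are strongly coupled. Moving one point changes the faces of its neighbours, and the gradient jumps when two overlapping faces pass through a common hyperplane. One might therefore expect hidden constraints on the values of the field. This paper addresses three questions:

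- Which vectors are gradients of the hypervolume indicator?
- How many approximation sets have a given gradient?
- Can an approximation set be determined by its gradient?

For every number of points and every $m\ge2$, the only constraint is that the $m$ derivatives belonging to a point are all positive or all zero (Theorem 1, Corollary 1). If generalized gradients are admitted, almost every positive vector has finitely many, and at least $\mu!$, preimages consisting of distinct labelled points (Theorem 2). For $m=2$ there are exactly $\mu!$, and all are points of differentiability. For $m\ge3$ the bound $\mu!$ is still attained, but on an open set of data only one preimage is a point of differentiability (Theorem 3).

Section 3 states the problem formally. Section 4 proves existence by comparing several max-min problems. Section 5 derives the lower bound from the topology of configuration spaces, and Section 6 shows that it is sharp.

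## 2 Related Work

The hypervolume gradient was introduced in [2] and analysed in arbitrary dimension in [1]. Deutz, Emmerich and Wang [3] derived the Hessian, and Emmerich [4] discusses ascent methods from the viewpoint of Clarke's calculus [5]. These works go from the point set to its derivatives. We know of no treatment of the inverse problem. For $m=2$ its solution can be read off from the gradient formula in [2].

Minkowski's theorem states that a convex polytope with prescribed facet normals and sizes exists under the natural closing and spanning conditions, and is unique up to translation [6]. V. Alexandrov [7] extended existence to certain non-convex polyhedra in $\mathbb R^3$, assuming that no three normals are coplanar and that a polyhedron of the desired type is given. In our problem $\mu$ faces share each normal, and the type has to be found.

Aurenhammer, Hoffmann and Aronov [8] obtain power diagrams with prescribed cell sizes by optimizing one weight per fixed site. Optimizing the sites as well leads to saddle point problems [9]. Section 4 follows this idea, but prescribes $m$ numbers per site and has to deal with cells whose ties have positive measure. Karasev, Hubard and Aronov [10] combined such diagrams with the topology of configuration spaces to prove partition theorems. Section 5 uses the same two ingredients for counting. Its genericity argument follows [11], and its descent flow is modelled on the critical point theory of Lipschitz functions [12].

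## 3 Formal Definition of the Inverse Problem

### 3.1 The Hypervolume Indicator and Its Faces

We maximize $m\ge2$ objectives and place the reference point at the origin. As in [1], an approximation set is a $\mu m$-vector $\mathbf Y$ with *subvectors* $\mathbf y^{(1)},\dots,\mathbf y^{(\mu)}\in\mathbb R^m$, so its points are labelled. The *column* $\mathbf Y_k\in\mathbb R^\mu$ collects their $k$-th coordinates. Unless stated otherwise, $\mathbf Y\in\Omega:=(0,\infty)^{\mu m}$. With $\lambda$ denoting Lebesgue measure in the appropriate dimension,

$$\mathcal H(\mathbf Y)=\lambda\Big(\bigcup_{i}[\mathbf 0,\mathbf y^{(i)}]\Big).$$

Let $\pi_k$ delete the $k$-th coordinate. For $\mathbf u\in(0,\infty)^{m-1}$, consider the indices $i$ with $\mathbf u\le\pi_k\mathbf y^{(i)}$, and let $I_k(\mathbf u)$ consist of those among them for which $y_k^{(i)}$ is largest. The $k$-th *face* of the $i$-th subvector is

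$$F_k^{(i)}=\{\mathbf u: i\in I_k(\mathbf u)\}.$$

Two subvectors are *interlaced* [1, Definition 2] if, for some $k$, their $k$-th faces overlap in positive measure.

Vectors whose corresponding columns are ordered in the same way, including ties, form a *cell*. A cell is relatively open in its linear span. Cells without ties are *chambers*. By inclusion-exclusion, $\mathcal H$ agrees on the closure of a chamber $\sigma$ with a polynomial $T_\sigma$ that is linear in each column. A chamber is *adjacent* to $\mathbf Y$ if its closure contains $\mathbf Y$. Choosing an adjacent chamber amounts to breaking the ties in each column.

### 3.2 The Generalized Gradient

Clarke's generalized gradient of $\mathcal H$ is the polytope

$$\partial\mathcal H(\mathbf Y)=\operatorname{conv}\{\nabla T_\sigma(\mathbf Y):\sigma\text{ adjacent to }\mathbf Y\}.$$

An *allocation* for coordinate $k$ is a family of measurable functions $\theta_1,\dots,\theta_\mu\ge0$ such that $\theta_i$ vanishes outside $F_k^{(i)}$ and $\sum_i\theta_i=1$ on $\bigcup_iF_k^{(i)}$. We write $\mathcal H'(\mathbf Y;\mathbf V)$ for the one-sided directional derivative.

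**Lemma 1.** *Let $\mathbf Y\in\Omega$.*

(a) *$\mathbf B\in\partial\mathcal H(\mathbf Y)$ if and only if each column $\mathbf B_k$ equals $(\int\theta_1,\dots,\int\theta_\mu)$ for some allocation for coordinate $k$.*

(b) *$\mathcal H'(\mathbf Y;\mathbf V)=\max\{\langle\mathbf B,\mathbf V\rangle:\mathbf B\in\partial\mathcal H(\mathbf Y)\}$. The maximum is attained by $\nabla T_\sigma(\mathbf Y)$ whenever $\sigma$ breaks ties in favour of larger entries of $\mathbf V$.*

(c) *Let $C$ be the cell of $\mathbf Y$. Every $\mathbf B\in\partial\mathcal H(\mathbf Y)$ projects orthogonally onto the span of $C$ as $\nabla(\mathcal H|_C)(\mathbf Y)$, and satisfies $\langle\mathbf B,\mathbf Y\rangle=m\mathcal H(\mathbf Y)$.*

(d) *$\mathcal H$ is differentiable at $\mathbf Y$ if and only if $\partial\mathcal H(\mathbf Y)$ is a single point, which holds if and only if no two subvectors are interlaced.*

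*Proof.* Inside $\sigma$, the derivative $\partial T_\sigma/\partial y_k^{(i)}$ is the measure of the part of $[\mathbf 0,\pi_k\mathbf y^{(i)}]$ not covered by the projections of subvectors ranked above $i$ in column $k$ [1, Theorem 1]. By continuity this holds on the closure of $\sigma$. So the $k$-th column of $\nabla T_\sigma(\mathbf Y)$ comes from the allocation that gives each $\mathbf u$ to the highest-ranked member of $I_k(\mathbf u)$. It depends only on how the ties in column $k$ are broken. Hence $\partial\mathcal H(\mathbf Y)$ is a product of $m$ polytopes, one for each column.

The vectors arising from allocations form a convex set containing the $k$-th polytope. For $\mathbf v\in\mathbb R^\mu$, their inner product with $\mathbf v$ is at most $\int\max_{i\in I_k(\mathbf u)}v_i\,d\mathbf u$, with $\max\emptyset=0$. Breaking ties by $\mathbf v$ attains this bound, so the two sets coincide. This proves (a). It also proves (b), because for small $\varepsilon>0$ the vector $\mathbf Y+\varepsilon\mathbf V$ lies in the closure of any chamber that breaks ties by $\mathbf V$.

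For (c), all adjacent $T_\sigma$ agree on $C$ and are homogeneous of degree $m$. If they all have the same gradient at $\mathbf Y$, then $\mathcal H$ is differentiable there, and the converse follows from (b). The last equivalence in (d) follows from (a). □

The argument for (a) is the greedy description of the base polytope of a coverage function [13]. Part (d) confirms, for vectors in $\Omega$, the conjecture stated after Proposition 4 in [1].

### 3.3 Solutions and Weak Solutions

**Definition 1.** Let a *target* $\mathbf A=(a_k^{(i)})\in\Omega$ be given. A vector $\mathbf Y\in\Omega$ is

- *critical* if $\mathbf A\in\partial\mathcal H(\mathbf Y)$;
- a *weak solution* if it is critical and its subvectors are pairwise distinct;
- a *solution* if $\mathcal H$ is differentiable at $\mathbf Y$ and $\nabla\mathcal H(\mathbf Y)=\mathbf A$.

If $\mathbf y^{(i)}\le\mathbf y^{(j)}$ with strict inequality in coordinate $k$, then $F_k^{(i)}$ is empty. So the subvectors of a weak solution are mutually non-dominated. Equal subvectors of a critical vector are interlaced, so every solution is a weak solution.

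**Proposition 1.** *For $m=2$ every target has exactly $\mu!$ weak solutions, and all of them are solutions.*

*Proof.* Distinct non-dominated points in the plane have no ties. Relabel them by increasing first coordinate. The faces are the segments of a staircase, so the equations are equivalent to $y_1^{(j)}=\sum_{i\le j}a_2^{(i)}$ and $y_2^{(j)}=\sum_{i\ge j}a_1^{(i)}$. This gives one solution for each order. □

*Example 1.* Let $m=3$, $\mu=2$, and let all entries of $\mathbf A$ be 1. The subvectors $(\sqrt2,\sqrt2,1/\sqrt2)$ and $(1,1,1+1/\sqrt2)$ form a solution with hypervolume $1+\sqrt2\approx2.414$.

With $s=\sqrt{2/3}$, the subvectors $(s,2s,1/s)$ and $(2s,s,1/s)$ form a weak solution that is not a solution. Their top faces have area $4/3$ each and overlap in area $2/3$, which they share equally. The hypervolume is $\sqrt6\approx2.449$. The next section shows that it is no accident that this value is the larger one.

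## 4 The Range of the Gradient Field

Fix a target $\mathbf A$ and put

$$G(\mathbf Y)=\mathcal H(\mathbf Y)-\langle\mathbf A,\mathbf Y\rangle .$$

By Lemma 1(c), $G=-(m-1)\mathcal H$ at critical vectors. Since $G$ is unbounded above and below, we look for saddle points.

### 4.1 Scaling the Subvectors

Let $J\subseteq\{1,\dots,m\}$ have $n\ge2$ elements. For $\mathbf t\in(0,\infty)^\mu$, let $\mathbf t\bullet\mathbf Y$ arise from $\mathbf Y$ by multiplying $y_k^{(i)}$ by $t_i$ for all $i$ and all $k\in J$. The set of all $\mathbf t\bullet\mathbf Y$ is the *$J$-leaf* of $\mathbf Y$.

**Lemma 2.**

(a) *$G$ has a unique minimizer $M_J(\mathbf Y)$ on the $J$-leaf of $\mathbf Y$, and it depends continuously on $\mathbf Y$.*

(b) *Every critical vector satisfies $M_J(\mathbf Y)=\mathbf Y$.*

(c) *The function $\Phi_J=G\circ M_J$ is negative, and each set $\{\Phi_J\ge c\}$ is compact in the space of leaves. In particular, $\Phi_J$ attains its maximum.*

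*Proof.* Use polar coordinates in the variables indexed by $J$, as is done for all variables in [14]. Let $\omega$ denote the direction together with the remaining coordinates. The corresponding ray meets $[\mathbf 0,\mathbf y^{(i)}]$ in a segment of length $\rho_i(\omega)\ge0$. With $s_i=t_i^n$ and $\ell_i=\sum_{k\in J}a_k^{(i)}y_k^{(i)}>0$,

$$G(\mathbf t\bullet\mathbf Y)=\frac1n\int\max_i s_i\rho_i(\omega)^n\,d\omega-\sum_i\ell_is_i^{1/n}-\sum_{k\notin J}\langle\mathbf A_k,\mathbf Y_k\rangle. \tag{1}$$

The right-hand side is strictly convex in $\mathbf s\in[0,\infty)^\mu$ and jointly continuous in $(\mathbf s,\mathbf Y)$. Its first term is at least $\max_is_iv_i$, where $v_i=\prod_{k=1}^my_k^{(i)}$. So it is coercive, locally uniformly in $\mathbf Y$, and has a unique minimizer that varies continuously. The first term is Lipschitz in $\mathbf s$, whereas $-s_i^{1/n}$ has slope $-\infty$ at zero. Hence all $s_i$ are positive at the minimizer. This proves (a).

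At a critical vector all directional derivatives of $G$ are non-negative, by Lemma 1(b). Convexity in $\mathbf s$ gives (b).

For (c), represent each leaf by its point with $\ell_1=\dots=\ell_\mu=1$. Setting $s_j=0$ for $j\ne i$ in (1) and minimizing over $s_i$ gives

$$\Phi_J(\mathbf Y)\le-\Big(1-\frac1n\Big)(nv_i)^{-1/(n-1)}-\sum_{k\notin J}\langle\mathbf A_k,\mathbf Y_k\rangle\qquad\text{for every }i.$$

On $\{\Phi_J\ge c\}$ all coordinates are therefore bounded above, and every product $v_i$ is bounded away from zero. □

### 4.2 Existence of Solutions

A maximizer of $\Phi_J$ yields a critical vector. The difficulty is to exclude interlacing, which a leaf can detect in a column that it leaves fixed.

**Lemma 3.** *Suppose that $\mathbf Y=M_J(\mathbf Y)$ maximizes $\Phi_J$.*

(a) *$\mathbf Y$ is critical.*

(b) *If $k\notin J$, every $\mathbf B\in\partial\mathcal H(\mathbf Y)$ has $\mathbf B_k=\mathbf A_k$.*

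*Proof.* For $\mathbf V\in\mathbb R^{\mu m}$ and small $\varepsilon>0$, write $M_J(\mathbf Y+\varepsilon\mathbf V)=\mathbf t_\varepsilon\bullet(\mathbf Y+\varepsilon\mathbf V)$ and put $\mathbf Y_\varepsilon=\mathbf t_\varepsilon\bullet\mathbf Y$. By continuity, $\mathbf t_\varepsilon\to(1,\dots,1)$ as $\varepsilon\to0$. Moreover,

$$G\big(\mathbf Y_\varepsilon+\varepsilon\,\mathbf t_\varepsilon\bullet\mathbf V\big)=\Phi_J(\mathbf Y+\varepsilon\mathbf V)\le\Phi_J(\mathbf Y)\le G(\mathbf Y_\varepsilon). \tag{2}$$

(a) If $\mathbf A\notin\partial\mathcal H(\mathbf Y)$, choose $\mathbf V$ with $\langle\nabla T_\sigma(\mathbf Y)-\mathbf A,\mathbf V\rangle>0$ for all adjacent $\sigma$. The closures of these chambers cover a neighbourhood of $\mathbf Y$. For small $\varepsilon$, the function $G$ then increases strictly along the segment from $\mathbf Y_\varepsilon$ to $\mathbf Y_\varepsilon+\varepsilon\,\mathbf t_\varepsilon\bullet\mathbf V$. This contradicts (2).

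(b) Let $\mathbf V$ vanish outside column $k$. Then $\mathbf t_\varepsilon\bullet\mathbf V=\mathbf V$, and $\mathbf Y_\varepsilon$ has the same $k$-th column as $\mathbf Y$. Choose a chamber $\sigma$ adjacent to $\mathbf Y_\varepsilon$ that breaks the ties of column $k$ by $\mathbf V$. For small $\varepsilon$ it is also adjacent to $\mathbf Y$ and to $\mathbf Y_\varepsilon+\varepsilon\mathbf V$. As $T_\sigma$ is linear in column $k$, inequality (2) becomes

$$\langle\nabla T_\sigma(\mathbf Y_\varepsilon)-\mathbf A,\mathbf V\rangle\le0 .$$

Let $\varepsilon\to0$ along a sequence on which $\sigma$ is constant. Lemma 1(b) gives $\langle\mathbf B-\mathbf A,\mathbf V\rangle\le0$ for all $\mathbf B\in\partial\mathcal H(\mathbf Y)$. Since $\mathbf V_k$ is arbitrary, $\mathbf B_k=\mathbf A_k$. □

No single choice of $J$ covers all columns. However, all choices lead to the same max-min value.

**Theorem 1.** *Let $m\ge2$, $\mu\ge1$ and $\mathbf A\in\Omega$. There is a weak solution of least hypervolume, and every such weak solution is a solution.*

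*Proof.* For $m=2$ this is Proposition 1, so let $m\ge3$. For every $J$ with $|J|\ge2$, Lemma 2(b) shows that each critical vector satisfies $G(\mathbf Y)=\Phi_J(\mathbf Y)\le\max\Phi_J$. By Lemmas 2(c) and 3(a), some critical vector attains this bound. Thus

$$\max\Phi_J=\max\{G(\mathbf Y):\mathbf Y\text{ critical}\},$$

and the right-hand side does not depend on $J$.

Let $\mathbf Y$ be a critical vector with the largest value of $G$, that is, with the least hypervolume. It satisfies the hypothesis of Lemma 3 for every $J$ simultaneously. Applying part (b) with $J=\{1,\dots,m\}\setminus\{k\}$ for each $k$ gives $\partial\mathcal H(\mathbf Y)=\{\mathbf A\}$. By Lemma 1(d), $\mathbf Y$ is a solution. In particular it is a weak solution, so the weak solutions of least hypervolume are exactly these vectors. □

For the following statement, $\mathcal H$ is extended to $\mathbb R^{\mu m}$ as usual: subvectors with a non-positive coordinate contribute nothing.

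**Corollary 1.** *A $\mu m$-vector is the gradient of $\mathcal H$ at some point of differentiability if and only if each of its subvectors is zero or has only positive entries.*

*Proof.* If $\mathbf y^{(i)}$ has a non-positive coordinate or is componentwise at most another subvector, its left-sided partial derivatives vanish. Otherwise it alone dominates a small box below it, and they are all positive. Conversely, Theorem 1 realizes the positive subvectors, and points with negative coordinates supply the zero ones. □

## 5 The Number of Weak Solutions

### 5.1 Generic Targets

We use the standard facts on dimension, almost everywhere differentiability and triangulation in semialgebraic geometry [15].

**Definition 2.** A target $\mathbf A$ is *generic* if every critical vector $\mathbf Y$, with cell $C$ and $L=\operatorname{span}C$, satisfies:

(G1) $\mathbf A$ is an interior point of $\partial\mathcal H(\mathbf Y)$ relative to $\mathbf A+L^\perp$;

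(G2) the Hessian of $\mathcal H|_C$ at $\mathbf Y$ is non-singular.

**Lemma 4.** *Almost every target is generic. A generic target has at most $((m-1)\mu)^{\mu m}$ critical vectors.*

*Proof.* Fix a cell $C$. For $\mathbf Y\in C$, the polytope $\partial\mathcal H(\mathbf Y)$ lies in a translate of $L^\perp$, by Lemma 1(c). Its points that are not interior in this translate form a set of dimension less than $\dim L^\perp$. The union of these sets over $\mathbf Y\in C$ is semialgebraic of dimension less than $\mu m$, so (G1) holds almost everywhere.

If (G2) fails, the projection of $\mathbf A$ onto $L$ is a critical value of $\nabla(\mathcal H|_C):C\to L$. By Sard's theorem such targets form a null set.

For a generic target, the critical vectors in $C$ are non-singular zeros of $\dim L$ polynomials of degree $m-1$. Bézout's theorem bounds their number by $(m-1)^{\mu m}$, and there are at most $\mu^{\mu m}$ cells. □

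Let $\mathcal H^*(\mathbf A)$ denote the least hypervolume of a solution. This dual indicator inverts the gradient field.

**Corollary 2.** *For almost every $\mathbf A\in\Omega$, the solution of least hypervolume is unique and equals $(m-1)\nabla\mathcal H^*(\mathbf A)$.*

*Proof.* The function $\mathcal H^*$ is semialgebraic. So we may assume that it is differentiable at $\mathbf A$ and that $\mathbf A$ is generic. Let $\mathbf Y$ be a solution of least hypervolume. By (G1) it lies in a chamber, and by (G2) it extends to a smooth family of solutions $\mathbf Y(\mathbf A')$ for $\mathbf A'$ near $\mathbf A$.

Differentiating $m\mathcal H(\mathbf Y(\mathbf A'))=\langle\mathbf A',\mathbf Y(\mathbf A')\rangle$ shows that $\mathcal H(\mathbf Y(\mathbf A'))$ has gradient $\mathbf Y/(m-1)$ at $\mathbf A$. This function is at least $\mathcal H^*$ and agrees with it at $\mathbf A$, so the two gradients coincide. □

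**Lemma 5.** *Let $\mathbf A$ be generic and $\mathbf Y$ critical, with $L$ as above. For all sufficiently small $\mathbf U\in L$ and $\mathbf 0\ne\mathbf V\in L^\perp$, the function $\tau\mapsto G(\mathbf Y+\mathbf U+\tau\mathbf V)$ is strictly increasing on $[0,1]$.*

*Proof.* Let $\sigma$ break the ties of $\mathbf Y$ by $\mathbf V$. By (G1) and Lemma 1(b), $\langle\nabla T_\sigma(\mathbf Y)-\mathbf A,\mathbf V\rangle\ge\kappa\|\mathbf V\|$ for a constant $\kappa>0$ independent of $\mathbf V$. Since $\mathbf U$ preserves all ties, the segment lies in the closure of $\sigma$. The derivative along it is therefore at least $(\kappa-\mathcal O(\|\mathbf U\|+\|\mathbf V\|))\|\mathbf V\|>0$. □

### 5.2 A Topological Lower Bound

We use singular homology over $\mathbb Z/2$ and write $\dim\mathrm H_*$ for the sum of the Betti numbers. The space of $\mu$ distinct labelled points in $\mathbb R^{m-1}$ has Poincaré polynomial $\prod_{j=1}^{\mu-1}(1+jt^{m-2})$, see [16]. Its Betti numbers thus add up to $\mu!$.

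**Theorem 2.** *Let $m\ge2$ and $\mu\ge1$. Every generic target, and hence almost every target, has finitely many and at least $\mu!$ weak solutions.*

*Proof.* Finiteness is Lemma 4. Take $J=\{1,\dots,m\}$ and drop the index $J$. Let $\mathcal P$ be the space of leaves and $p:\Omega\to\mathcal P$ the projection. A leaf is a $\mu$-tuple of rays, so $\mathcal P$ is a product of open simplices. On it $M$ and $\Phi$ are continuous and semialgebraic, and

$$\Phi(p(\mathbf Y))\le G(\mathbf Y).$$

Logarithmic coordinates identify $\mathcal P$ with $(\mathbb R^{m-1})^\mu$. Multiplying $\mathbf Y$ componentwise by $e^{\mathbf W}$ then translates $p(\mathbf Y)$ by a vector $\overline{\mathbf W}$ that is linear in $\mathbf W$.

Let $\Delta_{ij}$ be the linear subspace on which rays $i$ and $j$ coincide, and let $\Delta=\bigcup_{i<j}\Delta_{ij}$. We note that

$$P\in\Delta_{ij}\quad\Longrightarrow\quad\text{the subvectors $i$ and $j$ of $M(P)$ are equal.} \tag{3}$$

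Indeed, otherwise lengthening the shorter one would leave $\mathcal H$ unchanged and decrease $G$.

Call $P$ a *critical point*, with *critical value* $\Phi(P)$, if $M(P)$ is critical. By Lemma 2(b) and (3), the weak solutions correspond bijectively to the critical points outside $\Delta$. We follow the homology of the sets

$$X_c=\{\Phi\le c\}\cup\Delta$$

as $c$ increases to $0$, where $X_0=\mathcal P$.

*Step 1: A descent flow preserving $\Delta$.* Let $P$ be non-critical and $\mathbf Y=M(P)$. We claim that there is a $\mathbf V$ that has equal subvectors wherever $\mathbf Y$ has, and satisfies $\langle\mathbf B-\mathbf A,\mathbf V\rangle<0$ for all $\mathbf B\in\partial\mathcal H(\mathbf Y)$. If not, separation gives a $\mathbf B\in\partial\mathcal H(\mathbf Y)$ with the same sum as $\mathbf A$ over every class of equal subvectors. Equal subvectors have equal faces, so their shares in an allocation can be redistributed in any proportion. Then $\mathbf A\in\partial\mathcal H(\mathbf Y)$, a contradiction.

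Put $\mathbf W=\mathbf V/\mathbf Y$, componentwise. By (3), $\overline{\mathbf W}$ is parallel to every $\Delta_{ij}$ through $P$. There is a $\kappa>0$ such that, for all $P'$ near $P$ and all small $\tau>0$,

$$\Phi(P'+\tau\overline{\mathbf W})\le G\big(M(P')e^{\tau\mathbf W}\big)\le\Phi(P')-\kappa\tau. \tag{4}$$

The first inequality holds for arbitrary $\mathbf W$ and shows that $\Phi$ is locally Lipschitz.

Glue the constant fields $\overline{\mathbf W}$ by a smooth partition of unity on the non-critical points, using neighbourhoods that meet only those $\Delta_{ij}$ which contain their centre. Descent persists under convex combinations, as one sees by making the moves in (4) one after another. Multiply the field by a positive function that decays fast enough near the critical points and at infinity. The result is a bounded Lipschitz field on $\mathcal P$. Its flow preserves $\Delta$, fixes the critical points, and strictly decreases $\Phi$ along all other trajectories. It has the following property.

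(F) *Suppose that $(b,c)$ contains no critical value and $b<b'<c$. Let $E\subseteq\{\Phi\le c\}$ be compact and contain no critical point of value $c$. Then the flow carries $E$ into $\{\Phi<b'\}$ in finite time.*

Indeed, a trajectory from $E$ that stayed in the compact set $\{\Phi\ge b'\}$ would have an invariant limit set on which $\Phi$ is constant, with a value in $[b',c)$. This set would consist of critical points. Compactness of $E$ makes the time uniform.

*Step 2: Critical points in $\Delta$.* Let $P\in\Delta$ be critical, and put $\mathbf Y=M(P)$. For $P'$ near $P$, write $M(P')=\mathbf Y+\mathbf U+\mathbf V$ as in Lemma 5. Let $\chi:\mathcal P\to[0,1]$ be continuous, equal to 1 near $P$, and supported in a small neighbourhood of $P$. Define

$$h_\tau(P')=p\big(\mathbf Y+\mathbf U+(1-\tau\chi(P'))\mathbf V\big),\qquad 0\le\tau\le1,$$

and extend by the identity. By Lemma 5 this homotopy does not increase $\Phi$. It preserves $\Delta$: if $P'\in\Delta_{ij}$ is near $P$, then $M(P')$, $\mathbf Y$ and $\mathbf U$ all have equal $i$-th and $j$-th subvectors, and so does $\mathbf V$. The map $h_1$ sends an open neighbourhood $\mathcal N_P$ of $P$ into $\Delta$.

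Furthermore, no point $P'\ne P$ with $\Phi(P')\le\Phi(P)$ is sent to $P$. Since $\mathbf Y$ is the unique minimizer on its leaf, $h_1(P')=P$ would force $\mathbf U=\mathbf 0$, and then $\mathbf V=\mathbf 0$ by Lemma 5.

*Step 3: Passing a level.* Let $b<c\le0$, with no critical value in $(b,c)$. Let $Z_c$ be the set of critical points of value $c$ outside $\Delta$. We claim that

$$\mathrm H_*(X_c\setminus Z_c,\,X_b)=0. \tag{5}$$

The flow and the homotopies of Step 2, taken with small disjoint supports, preserve both spaces in (5). Take a relative cycle, carried by a compact set $E_0$, and apply Step 2 at each critical point of value $c$ in $\Delta$. The cycle then lies in $\Delta\cup E$, where

$$E=h_1\Big((E_0\cap\{\Phi\le c\})\setminus\bigcup_P\mathcal N_P\Big)$$

satisfies the hypothesis of (F). The flow therefore moves it into $X_{b'}$, with $b'>b$ as close to $b$ as we wish.

By triangulation, the closed semialgebraic subset $X_b$ has a neighbourhood in $X_c\setminus Z_c$ that deforms into $X_b$ while fixing $X_b$. By compactness of $\{\Phi\ge b\}$, this neighbourhood contains $X_{b'}$ for $b'$ close to $b$. This proves (5). The exact sequence of a triple and excision now give

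$$\mathrm H_*(X_c,X_b)\cong\bigoplus_{P\in Z_c}\mathrm H_*\big(\{\Phi\le c\},\{\Phi\le c\}\setminus\{P\}\big). \tag{6}$$

*Step 4: Each summand has dimension one.* Let $P\in Z_c$ and $\mathbf Y=M(P)$. By the convexity in (1), moving linearly in $\mathbf s$ towards the minimizer of each leaf deforms $\{G\le c\}$ onto $M(\{\Phi\le c\})$. The leaf of $\mathbf Y$ meets $\{G\le c\}$ only in $\mathbf Y$. So the summand equals $\mathrm H_*(\{G\le c\},\{G\le c\}\setminus\{\mathbf Y\})$.

Excise to a small neighbourhood of $\mathbf Y$ and shrink $\mathbf V$ to zero. By Lemma 5 this deforms the pair onto its intersection with the cell of $\mathbf Y$. There, $\mathbf Y$ is a non-degenerate critical point of a polynomial, by (G2). The Morse lemma shows that the homology has dimension one.

*Step 5: Counting.* Let $b$ be below all critical values. By (6) and the subadditivity of Betti numbers, there are at least $\dim\mathrm H_*(\mathcal P,X_b)$ weak solutions.

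The set $\mathcal U_b=\mathcal P\setminus X_b$ is open, semialgebraic and relatively compact. Alexander–Lefschetz duality gives $\dim\mathrm H_*(\mathcal P,X_b)=\dim\mathrm H_*(\mathcal U_b)$. As $b\to-\infty$, the sets $\mathcal U_b$ exhaust $\mathcal P\setminus\Delta$, which is the space of $\mu$ distinct labelled points in $\mathbb R^{m-1}$. For sufficiently negative $b$, the set $\mathcal U_b$ contains cycles representing a basis of the homology of that space. Hence $\dim\mathrm H_*(\mathcal U_b)\ge\mu!$. □

## 6 Gradients That Determine Their Approximation Set

In this section $m\ge3$. We write a subvector as $(\mathbf q,z)$ with $\mathbf q\in\mathbb R^{m-1}$, call $z$ its *height*, and call $2,\dots,m-1$ the *middle* coordinates.

### 6.1 Towers

**Definition 3.** A vector $\mathbf Y\in\Omega$ is a *tower* if its subvectors can be listed as $(\mathbf q^1,z^1),\dots,(\mathbf q^\mu,z^\mu)$ such that:

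- $z^1>\dots>z^\mu$ and $q_1^1<\dots<q_1^\mu$;
- from one entry to the next, the middle coordinates either all stay the same or all increase.

A *storey* is a maximal run of entries with equal middle coordinates. The tower is *standard* if an entry begins a storey exactly when its label is smaller than all labels before it in the list. We put $z^{\mu+1}=0$.

Each storey is a planar staircase multiplied by a box, and the boxes $[\mathbf 0,\mathbf q^j]$ are nested. In a standard tower the order of the labels determines the storeys.

**Lemma 6.** *For a given target and a given order of the labels, at most one standard tower is a weak solution. It can be a solution only if the order is $\mu,\mu-1,\dots,1$.*

*Proof.* Let $\mathbf a^j$ be the target subvector of the $j$-th entry, and put $\gamma_j=\sum_{i\le j}a_m^i$. Consider a storey with middle coordinates $s_2,\dots,s_{m-1}$ and product $S$. The first and last columns have no ties, so every entry $j$ of the storey satisfies

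$$S\,(z^j-z^{j+1})=a_1^j,\qquad S\,q_1^j=\gamma_j. \tag{7}$$

For a middle coordinate $k$, the union of the $k$-th faces of the storey has measure $(S/s_k)\sum_jq_1^j(z^j-z^{j+1})$, where $j$ runs over the storey. This measure must equal $\sum_ja_k^j$. By (7),

$$S\,s_k=\sum_j\gamma_ja_1^j\Big/\sum_ja_k^j .$$

The product of these equations over the middle coordinates determines $S^{m-1}$. Hence all $s_k$ are determined, and then (7) determines the remaining coordinates.

Two entries of one storey are interlaced in each middle coordinate. So in a solution every entry begins a storey, which means that the labels decrease. □

### 6.2 Targets Whose Weak Solutions Are Towers

Call $\mathbf Y$ *$R$-bounded* if its entries, and the absolute values of all non-zero differences within a column, lie in $[1/R,R]$.

**Lemma 7.** *For every $\mu$ there are a non-empty open set $D\subseteq\Omega$ and an $R>1$ such that every weak solution for every target in $D$ is an $R$-bounded standard tower.*

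*Proof.* For $\mu=1$ the only weak solution is $y_k=(\prod_la_l)^{1/(m-1)}/a_k$, and we take $D=(1,2)^m$.

Suppose that $D$ and $R$ work for $\mu$ points. Choose the first $\mu$ target subvectors from an open ball whose closure lies in $D$. Choose the last one, $(\varepsilon_1,\dots,\varepsilon_m)$, from the box

$$\delta<\varepsilon_1<2\delta,\qquad\delta^2<\varepsilon_k<2\delta^2\ \ (1<k<m),\qquad\delta^{3m}<\varepsilon_m<2\delta^{3m}.$$

The number $\delta>0$ will be fixed sufficiently small. Implied constants depend only on $m$ and $R$.

Take any weak solution and delete its last subvector $(\mathbf q,z)$. In each allocation, pass its share at $\mathbf u$ to a member of the new set $I_k(\mathbf u)$, if there is one. The remaining subvectors then form a weak solution for a target whose entries have changed by at most $2\delta$. For small $\delta$ this target lies in $D$, so they form an $R$-bounded standard tower.

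It remains to locate $(\mathbf q,z)$. Put $Q=\prod_{k<m}q_k$ and $Q_k=Q/q_k$. Let $\beta_k$ be the measure of the $k$-th face of $(\mathbf q,z)$, and let $\alpha_k$ be the measure of the part of this face that belongs to no other subvector. Lemma 1(a) gives

$$\alpha_k\le\varepsilon_k\le\beta_k .$$

Let $j$ be the number of entries of the tower with height at least $z$.

*Case $j=0$.* Here $\varepsilon_m=Q$, and

$$(z-z^1)Q_k\le\varepsilon_k\le zQ_k\qquad(k<m).$$

Multiplying the left inequalities gives $(z-z^1)^{m-1}Q^{m-2}\le1$. Hence $((z-z^1)Q)^{m-1}\le Q<2\delta^{3m}$, and so $zQ=\mathcal O(\delta^3)$. The right inequalities now yield $q_k\le zQ/\varepsilon_k=\mathcal O(\delta)$.

Thus $q_k<1/(2R)$ for all $k<m$, and the new point is a storey of its own at the top of the tower. Its faces then satisfy $\varepsilon_k=(z-z^1)Q_k$ exactly. Since $Q\le q_k$ and $Q\le Q_k\le1$, we obtain $q_k\ge\delta^{3m}$ and $\delta^2\le z-z^1\le\delta^{-3m}$.

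*Case $j\ge1$.* Here $z^{j+1}<z\le z^j\le R$, and by nestedness

$$\alpha_m=\lambda\big([\mathbf 0,\mathbf q]\setminus[\mathbf 0,\mathbf q^j]\big)\le\varepsilon_m .$$

The set $K=\{k<m:q_k>q_k^j\}$ is non-empty, since the new point is neither equal to entry $j$ nor dominated by it. For $k\in K$ we have $\varepsilon_k\le\beta_k\le RQ_k$ and $(q_k-q_k^j)Q_k\le\alpha_m$. Therefore

$$q_k-q_k^j\le R\varepsilon_m/\varepsilon_k=\mathcal O(\delta)\qquad(k\in K).$$

In particular, all coordinates of $\mathbf q$ are at most $R+1$.

Suppose that $q_l<q_l^j$ for some $l<m$. Then the $l$-th face of the new point avoids the projected box of entry $j$, so

$$\varepsilon_l\le\beta_l\le z\alpha_m/q_l\le R\varepsilon_m/q_l .$$

For $k\in K$ the product $Q_k$ contains the factor $q_l$, whence $\varepsilon_k\le RQ_k=\mathcal O(q_l)$. Together these give $\delta^4<\varepsilon_k\varepsilon_l=\mathcal O(\delta^{3m})$, which is false for small $\delta$. So $\mathbf q\ge\mathbf q^j$ and $\|\mathbf q-\mathbf q^j\|=\mathcal O(\delta)$. Consequently $Q_k=\Theta(1)$ for all $k<m$.

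Let $z'$ be the height of the first entry of the storey following that of entry $j$, or $z'=0$ if there is none. Such an entry exceeds $\mathbf q$ in all of its first $m-1$ coordinates, so

$$\varepsilon_1\le\beta_1\le(z-z')Q_1 .$$

Suppose that $K$ contains a middle coordinate $k$. All entries whose $k$-th coordinate is at least $q_k$ then have height at most $z'$, so $\varepsilon_k\ge\alpha_k\ge(z-z')Q_k$. This gives $\varepsilon_1=\mathcal O(\varepsilon_k)$, which is again false for small $\delta$.

Hence $K=\{1\}$. The new point has the middle coordinates of entry $j$, and its first coordinate exceeds $q_1^j$ by $\mathcal O(\delta)$. Its first face gives $\varepsilon_1=(z-z^{j+1})Q_1$, so $z-z^{j+1}=\Theta(\delta)$ and $z<z^j$. Its last face then gives $\varepsilon_m=(q_1-q_1^j)Q_1$, so $q_1-q_1^j=\Theta(\delta^{3m})$. The new point thus joins the storey of entry $j$, directly after that entry.

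In both cases we obtain a tower. The new label is the largest, and it begins a storey exactly when it comes first in the list, so the tower is standard. Once $\delta$ is fixed, the estimates above show that the tower is $R'$-bounded for some $R'$ depending only on $m$, $R$ and $\delta$. □

**Theorem 3.** *For all $m\ge3$ and $\mu\ge1$ there is a non-empty open set $D\subseteq\Omega$ in which every target has exactly one solution and at most $\mu!$ weak solutions. Almost every target in $D$ has exactly $\mu!$ weak solutions, one for each order of the last objective.*

*Proof.* Take $D$ from Lemma 7. By Lemma 6 there is at most one weak solution for each order of the labels, and at most one solution. Theorems 1 and 2 give the matching lower bounds. □

## 7 Conclusions and Outlook

For any numbers of points and of objectives $m\ge2$, every positive vector is a value of the hypervolume indicator gradient field. The geometry of the indicator alone therefore places no restriction beyond positivity on the multipliers in the optimality conditions of [1]. Least hypervolume selects a true solution, which is unique for almost all targets and is recovered from the gradient of the dual indicator $\mathcal H^*$. The $\mu!$ staircases of the bi-objective case persist in higher dimensions as a sharp lower bound on the generic number of weak solutions, although all but one of these may be interlaced.

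Two questions remain open. First, Theorem 2 needs a generic target, and we do not know whether some exceptional target has fewer than $\mu!$ weak solutions. Second, the existence proof does not give an efficient algorithm. For $m=2$, the solution in Proposition 1 has hypervolume $\sum_{i\le j}a_2^{(i)}a_1^{(j)}$. This is a weighted sum of completion times, so by Smith's rule [17] a solution of least hypervolume is found by sorting the ratios $a_2^{(i)}/a_1^{(i)}$. The time complexity of approximating a solution, or the value of $\mathcal H^*$, for $m\ge3$ is left to future work.
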